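# TAKAGI'S FACTORIZATION FROM ONE SVD AND ONE QR FACTORIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short proof that every complex symmetric matrix has a Takagi factorization, the theorem behind the second-order analysis of non-circular sources by De Lathauwer and De Moor. If $A=U\Lambda W^T$ is any Singular Value Decomposition (SVD) of a symmetric matrix, then a Takagi factor is obtained by applying Gram–Schmidt to the columns of $zU+z^*W$, for all but finitely many $z$ of modulus 1. Repeated and zero singular values need no separate treatment. Given the SVD and the QR factorization, the proof uses no induction, no limit and no second diagonalization. We also show that the construction turns an exact simultaneous two-sided unitary diagonalization of symmetric matrices into a simultaneous Takagi factorization.

## 1 INTRODUCTION

In blind source separation one observes
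$$Y=MX+N. \tag{1}$$
The unknown mixing matrix $M\in\mathbb C^{J\times n}$ has rank $n$. The sources $x_1,\dots,x_n$ in $X$ are independent, with zero mean and finite positive variance. The noise $N$ has zero mean, is independent of $X$, and is circular at order 2, i.e., $\mathbb E\{NN^T\}=0$.

De Lathauwer and De Moor [3] showed that, for sources that are non-circular at order 2, the noise-free second-order statistics determine a suitably scaled $M$ up to a real orthogonal factor. Their analysis rests on the factorization of Autonne and Takagi [1, 11], which is their Theorem 1 and which they prove by a Jacobi iteration.

The subject of this paper is a simpler proof of that theorem. Section 2 states it and derives the consequences given in [3]. Section 3 contains the proof, which does not depend on Section 2, and compares it with earlier ones. Section 4 deals with several matrices at once.

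We use two textbook facts [7], neither of which involves symmetry.

* **SVD.** Every $A\in\mathbb C^{n\times n}$ equals $U\Lambda W^T$, with $U,W$ unitary and $\Lambda$ real, nonnegative and diagonal.
* **QR (Gram–Schmidt).** Every nonsingular $P\in\mathbb C^{n\times n}$ equals $ER$, with $E$ unitary and $R$ upper triangular with real positive diagonal.

As in [3], $A^*$ is the *entrywise* complex conjugate of $A$. The transpose is $A^T$, and $A^H=(A^*)^T$.

## 2 SECOND-ORDER IDENTIFICATION

By rescaling the columns of $M$ we may assume that $\mathbb E\{|x_i|^2\}=1$ and $k_i=\mathbb E\{x_i^2\}\ge 0$. Put $K=\operatorname{diag}\{k_1,\dots,k_n\}$. We assume that the noise covariance $C_N$ is known, so that we have the matrices
$$C_1=\mathbb E\{YY^H\}-C_N=MM^H,\qquad C_2=\mathbb E\{YY^T\}=MKM^T. \tag{2}$$
Take any $F\in\mathbb C^{J\times n}$ with $FF^H=C_1$, and let $F^\dagger$ be its pseudo-inverse. Then $V=F^\dagger M$ is unitary, and $M=FV$ because $F$ and $M$ have the same column space. It remains to find $V$ from the symmetric matrix
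$$F^\dagger C_2(F^\dagger)^T=VKV^T. \tag{3}$$
This calls for the following theorem.

**Theorem 1 (Autonne–Takagi).** *Every $A\in\mathbb C^{n\times n}$ with $A=A^T$ can be written as*
$$A=E\Lambda E^T,$$
*with $E$ unitary and $\Lambda=\operatorname{diag}\{\lambda_1,\dots,\lambda_n\}$ real and nonnegative. In any such factorization, the $i$th column of $E$ is an eigenvector of $AA^*$ with eigenvalue $\lambda_i^2$.*

Let $E\Lambda E^T$ be such a factorization of (3). By the last assertion, we can number the sources so that $K=\Lambda$. The unitary matrix $Q=E^HV$ then satisfies $QKQ^T=K$, or $QK=KQ^*$. Entry by entry, this reads
$$(k_i-k_j)\operatorname{Re}q_{ij}=0,\qquad (k_i+k_j)\operatorname{Im}q_{ij}=0. \tag{4}$$
If all $k_i$ are positive, then $Q$ is real, so $M=FEQ$ is known up to a real orthogonal factor. The same holds if exactly one $k_i$ is zero. In that case (4) leaves $q_{ii}$ as the only nonzero entry in its row and column, and its phase can be absorbed in $x_i$. If the $k_i$ are distinct, then $Q$ is diagonal and the sources are separated. These are the identifiability results of [3]; see also [5].

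Theorem 1 also yields the square-root version that is stated in [3] without a detailed proof.

**Theorem 2.** *For $B\in\mathbb C^{n\times m}$ the following are equivalent:*

*(a) $B=ESV^T$, where $E\in\mathbb C^{n\times n}$ is unitary, $V\in\mathbb C^{m\times m}$ satisfies $V^TV=I$, and $S\in\mathbb R^{n\times m}$ is nonnegative diagonal with exactly $r$ positive entries;*

*(b) $\operatorname{rank}(BB^T)=\operatorname{rank}(B)=r$.*

*Proof.* Statement (a) implies (b), because $BB^T=ESS^TE^T$.

Assume (b). By Theorem 1, $BB^T=E_1S_1^2E_1^T$, where $S_1$ is positive diagonal of order $r$ and $E_1$ consists of the first $r$ columns of a unitary $E$. Since the ranks agree, $B$ has the same column space as $BB^T$, so $B=E_1E_1^HB$. Hence $V_1^T=S_1^{-1}E_1^HB$ satisfies
$$B=E_1S_1V_1^T,\qquad V_1^TV_1=I.$$
Let the $m-r$ columns of $L$ be a basis of the kernel of $V_1^T$. The matrix $(V_1\ L)$ is nonsingular, since multiplying $V_1a+Lb=0$ by $V_1^T$ gives $a=0$, and then $b=0$. Therefore $(V_1\ L)^T(V_1\ L)=\operatorname{diag}\{I,L^TL\}$ is nonsingular. Theorem 1 now gives $L^TL=G\Gamma G^T$, with $G$ unitary and $\Gamma$ positive diagonal. Take $V=(V_1\ \ LG^*\Gamma^{-1/2})$, and pad $S_1$ with zeros to obtain $S$. Empty blocks are omitted throughout. ∎

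## 3 GRAM–SCHMIDT CONSTRUCTION OF TAKAGI'S FACTORIZATION

The difficulty in Theorem 1 is that an SVD of a symmetric matrix need not reflect its symmetry. For instance, $A=\begin{pmatrix}0&1\\1&0\end{pmatrix}$ has the SVD with $U=\Lambda=I$ and $W=A$, and no rescaling of the columns of $U$ produces a Takagi factor. The usual repair works within each singular subspace. We instead combine the two unitary factors as a whole.

**Proof of Theorem 1.** Take an SVD $A=U\Lambda W^T$. By symmetry, also $A=W\Lambda U^T$. Thus $AW^*=U\Lambda$ and $AU^*=W\Lambda$, so that
$$P=zU+z^*W\qquad\text{satisfies}\qquad AP^*=P\Lambda \tag{5}$$
for every scalar $z$. Choose $z$ of modulus 1 such that $-z^2$ is not an eigenvalue of $U^HW$. Then $P=z^*U(z^2I+U^HW)$ is nonsingular. Substituting its QR factorization $P=ER$ in (5) gives
$$E^HAE^*=R\,\Lambda\,(R^*)^{-1}. \tag{6}$$
The left side is symmetric. The right side is upper triangular, and its diagonal is that of $\Lambda$ because the diagonal of $R$ is real. Hence both sides equal $\Lambda$, and $A=E\Lambda E^T$. Finally, any such factorization gives $AA^*=E\Lambda E^TE^*\Lambda E^H=E\Lambda^2E^H$. ∎

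In the example above, $z=1$ is excluded, while $z=e^{i\pi/4}$ gives
$$E=\frac1{\sqrt2}\begin{pmatrix}z&z^*\\z^*&z\end{pmatrix},\qquad EE^T=A.$$
In general at most $2n$ points of the unit circle are excluded. The proof needs only that $U^HW$ has finitely many eigenvalues; it does not use their values or any eigenvectors.

Let us compare this with the other proofs known to us.

* *Iteration.* The proof in [3] solves the $2\times2$ problem, estimates the decrease of the off-diagonal norm, and passes to a limit. Other proofs by optimization over the unitary group also need a convergence or variation argument.
* *Eigenspaces.* One splits $\mathbb C^n$ into eigenspaces of $AA^*$ and shows that $v\mapsto Av^*$ preserves them. One then finds a real form of each eigenspace with positive eigenvalue and orthonormalizes there, treating the kernel separately. A concise recent version is in [9, Section 2].
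* *A second diagonalization.* Siegel [10] follows a Hermitian diagonalization by a simultaneous diagonalization of two commuting real symmetric matrices. In [2, 8] an SVD is corrected by a square root of a unitary matrix, whose commutation and symmetry properties have to be established.
* *Real embedding.* One diagonalizes a real symmetric matrix of order $2n$ and pairs its eigenvalues as $\pm\lambda_i$, cf. [4, Section 2]. The pairing gives complex orthogonality for the positive eigenvalues, but the kernel needs its own argument.
* *Deflation.* One finds a unit vector with $Ae^*=\lambda e$, completes it to a unitary matrix, verifies a block form, and uses induction [7, Section 4.4]. The vector may come from an eigenvector of $AA^*$, from the real embedding, or from maximizing $|v^HAv^*|$ on the unit sphere.

Deflation is the closest in length, and its extremal version needs less background, since it does not assume the SVD. However, it solves a new eigenvalue or extremal problem at every stage. Our simplification is that the whole passage from the SVD to Theorem 1 consists of the two identities (5) and (6), whatever the rank and the multiplicities.

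The individual devices are classical. Forming one solution of $Ae^*=\lambda e$ from a pair of singular vectors is a standard step in deflation. Choosing a phase to make a sum nonsingular is taken from the proof that $CC^*=I$ implies $C=S(S^*)^{-1}$ for some $S$ [7, Section 4.6], a matrix form of Hilbert's Theorem 90. Making a triangular reduction unitary by QR, and concluding from symmetry that it is diagonal, belong to the theory of consimilarity [6], [7, Sections 4.4 and 4.6]. Our contribution is to apply the phase choice to the two complete SVD factors, which produces the triangular form (6) at once. We have not found this argument in the literature.

The phase can always be chosen so that $P$ is well conditioned. Indeed, the singular values of $P$ are $|z^2+\mu_i|$, where the $\mu_i$ are the eigenvalues of the unitary matrix $U^HW$. Place $-z^2$ at the midpoint of a longest arc of the unit circle between consecutive $\mu_i$. This arc has length at least $2\pi/n$, so
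$$2\ \ge\ |z^2+\mu_i|\ \ge\ 2\sin\frac{\pi}{2n}\ \ge\ \frac2n. \tag{7}$$
For this choice, the 2-norm condition number of $P$ is at most $n$.

## 4 SIMULTANEOUS FACTORIZATION

Fourth-order statistics lead in [3] to several symmetric matrices that share one Takagi factor, with complex diagonal parts. Our $E$ is built from $U$, $W$ and $z$ alone, so the proof also covers the exact version of this problem.

**Theorem 3.** *Let $U,W\in\mathbb C^{n\times n}$ be unitary. Let $|z|=1$, with $-z^2$ not an eigenvalue of $U^HW$, and let $zU+z^*W=ER$ be the QR factorization in which $R$ has positive diagonal. Then*
$$UDW^T=EDE^T$$
*for every complex diagonal $D$ for which $UDW^T$ is symmetric.*

*Proof.* Put $A=UDW^T=WDU^T$. As in (5) and (6), we obtain $E^HAE^*=RD(R^*)^{-1}$. This matrix is symmetric and upper triangular, and has the diagonal of $D$. It therefore equals $D$. ∎

Consequently, a family of symmetric matrices has an exact simultaneous Takagi factorization if and only if its members are all diagonalized by one pair of left and right unitary factors.

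## 5 CONCLUSION

Any SVD of a complex symmetric matrix can be turned into a Takagi factorization by adding its two unitary factors, with suitable conjugate phases, and orthonormalizing the sum. This proves Theorem 1 of [3] for every complex symmetric matrix, and the same formula solves the exact simultaneous problem when a common pair of unitary factors is given.
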